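\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Var{\mathrm{Var}}
\def\RSS{\mathrm{RSS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Mendelian Randomization when the Prior is Wrong:\\ Finite-Sample Guarantees for Hierarchical Bayes Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical priors on pleiotropic effects are widely used in Mendelian randomization. However, the true distribution of these effects is unknown, and credible intervals from a misspecified model can have arbitrarily poor coverage. We show that any prior can be made safe by giving it a free location, a free scale, and an additive Gaussian component whose variance has a flat prior. Suppose that the $J$ instrument strengths are Gaussian and independent of the pleiotropic effects. Then, whatever the pleiotropic effects and the linkage disequilibrium, the $95\%$ credible interval covers the causal effect with probability at least $94.88\%$, and the mean squared error of the posterior mean is at most $1+O(1/J)$ times that of Egger regression. Both bounds hold in finite samples, and they extend to weak instruments. With a spike-and-slab prior, the same posterior asymptotically reduces to Egger regression on the valid instruments when these form a plurality, even if the pleiotropic effects depend on the strengths. The proofs connect Stein's superharmonicity condition with Gaussian isoperimetry.
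\end{abstract}

\section{Introduction}

Mendelian randomization (MR) studies the effect of an exposure on an outcome through genetic variants that shift the exposure. A variant is a valid instrument if it is associated with the exposure, is unrelated to confounders, and has no other path to the outcome. The last requirement often fails because of pleiotropy, and the causal effect is then identified only under a further assumption.

Two such assumptions dominate the literature. The InSIDE assumption allows every instrument to be invalid, but requires the pleiotropic effects to be unrelated to the instrument strengths \citep{Egger,Kolesar,RAPS}. The majority and plurality rules allow any such relation, but require enough instruments to be valid \citep{Kang,TSHT,Guo23,Burman}.

\citet{Li} proposed to handle pleiotropy by hierarchical modelling, using a Gaussian prior with a data-driven location and a spike-and-slab extension of it. The aim was a single method that relies on neither of the two assumptions. Valid interval estimates and weaker assumptions on the prior were left as open problems. Some identifying assumption is unavoidable. Indeed, for orthogonal instruments the first term of the error bound in Theorem 3.1 of \citet{Li} equals $\|\alpha-\mu_\alpha\|_2/\|\hat\gamma\|_2$ in the notation there, which does not shrink with the sample size. One can still ask for a hierarchical model that works under \emph{either} assumption and does not need its prior to be correct.

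Existing theory does not provide one. Related models have been developed by \citet{Berzuini} and \citet{Bucur}, among others, but we know of no finite-sample coverage guarantee for them. Recent analyses of empirical Bayes regression are asymptotic and take the coefficients to be independent draws from a common prior \citep{Fan,LeeDeb}. Under misspecification, credible sets generally fail to be confidence sets even in regular parametric models \citep{Kleijn}, and the usual remedy is to replace the posterior by a sandwich approximation \citep{Muller}.

In this paper, we show that a small change to the prior makes any correction of the posterior unnecessary. We start from an arbitrary model for the pleiotropic effects, let its scale be free, and add an independent Gaussian component with flat priors on its mean and variance. The resulting posterior has the following properties.
\begin{itemize}
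\item[(i)] Under InSIDE with Gaussian strengths, its $95\%$ credible interval has coverage at least $94.88\%$ in finite samples. The pleiotropic effects are arbitrary and need not resemble a draw from the prior (Theorem \ref{thm-cov}).
\item[(ii)] Under the same assumption, the mean squared error of the posterior mean and the expected posterior variance are both at most $1+O(1/J)$ times the mean squared error of Egger regression (Theorem \ref{thm-mse}).
\item[(iii)] If InSIDE fails but the valid instruments form a plurality, the spike-and-slab version behaves in large samples as if the valid instruments were known (Theorem \ref{thm-plur}).
\end{itemize}

The key property is that the marginal likelihood is superharmonic. \citet{Stein} introduced this condition to prove minimaxity of estimators of a normal mean. \citet{George86} exploited its closure under mixing, and \citet{GLX} applied it to prediction. \citet{Morris} report good coverage for random effects under a flat prior on a Gaussian variance. \citet{Brown} showed that shrinking nuisance coefficients can improve a scalar estimate once the design is averaged over. Asymptotic relatives of (ii) for independent errors are the theorem of \citet{CS} and the work of \citet{FS} on normal-mixture pseudo-likelihoods. Our proof of (i) uses the level-set comparison method of \citet{Talenti}, \citet{Chiti} and \citet{Ehrhard}. To our knowledge, the implication from superharmonicity to coverage is new. A randomization test \citep{Candes} could recalibrate any statistic under our assumption, but it would say nothing about the posterior itself or about its precision.

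Section 2 sets up the model. Section 3 constructs the priors and states the guarantees. Section 4 treats estimated and non-Gaussian instrument strengths, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Model set-up}

\subsection{Notation}
Let $Z\in\R^{n\times J}$ hold the genotypes of $n$ individuals at $J$ variants, and let $D,Y\in\R^n$ be the exposure and the outcome. We treat $Z$ as fixed. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for a vector of ones, and $P_A^\perp$ for the projection onto the orthogonal complement of the columns of $A$. The standard normal cdf and density are $\Phi$ and $\phi$, and $\phi_s$ is the density of $N(0,sI_m)$. The letter $g$ denotes a standard normal vector.

\subsection{Model specification}
We use the model of \citet{Li},
\begin{equation}\label{model}
D=Z\gamma+v,\qquad Y=\beta D+Z\alpha+\epsilon .
\end{equation}
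Here $\beta$ is the causal effect, $\gamma\in\R^J$ holds the instrument strengths, and $\alpha\in\R^J$ holds the pleiotropic effects. Confounding enters through the dependence between $v$ and $\epsilon$.

\begin{assumption}\label{ass-inside}
$\gamma\sim N(\mu_\gamma\one,\sigma_\gamma^2I_J)$ is independent of $(\alpha,v,\epsilon)$, where $\mu_\gamma$ and $\sigma_\gamma>0$ are unknown.
\end{assumption}

This is InSIDE combined with a Gaussian random-effects first stage, as in \citet{Chamberlain}. The distributional restriction falls on $\gamma$, which can be examined from the exposure data alone. Nothing is assumed about the size, sparsity or distribution of $\alpha$.

Fix $m\le\mathrm{rank}(Z)-1$ and a matrix $T\in\R^{m\times n}$, with rows in the column space of $Z$, such that
\[
TZ\one=0\qquad\text{and}\qquad TZZ^TT^T=I_m .
\]
Such a matrix exists for any pattern of linkage disequilibrium, and also when $J>n$. If $Z$ has full column rank, we take $m=J-1$ and $T=H(Z^TZ)^{-1}Z^T$, where the rows of $H$ form an orthonormal basis of $\one^\perp$.

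Suppose for now that $\gamma$ is observed; Section \ref{sec-est} removes this condition. With $x=TZ\gamma$, $y=TY$ and $u=T(Z\alpha+\epsilon+\beta v)$, Assumption \ref{ass-inside} gives
\begin{equation}\label{canon}
y=\beta x+u,\qquad x\sim N(0,\sigma_\gamma^2I_m)\ \text{independent of }u .
\end{equation}
We write $\P_u$ and $\E_u$ for probability and expectation conditional on $u$.

Let $\hat\beta^{(E)}=x^Ty/\|x\|^2$. In the full-rank case this is the unweighted Egger estimator, that is, the slope when the joint least squares coefficients of $Y$ on $Z$ are regressed on $\gamma$ and an intercept. Since the length and direction of $x$ are independent,
\begin{equation}\label{egger}
\E_u(\hat\beta^{(E)}-\beta)^2=\frac{\|u\|^2}{\sigma_\gamma^2\,m(m-2)} .
\end{equation}

\section{Handling a misspecified prior: superharmonic models}

A hierarchical model for the pleiotropic effects and the errors induces a marginal density $q$ for $u$, possibly improper. With a flat prior on the causal effect, the posterior density is
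\begin{equation}\label{post}
\pi(b\mid x,y)\propto q(y-bx).
\end{equation}
Let $\ell(b)=\log q(y-bx)$. For smooth $q$, differentiation gives
\[
\E_u[\ell'(\beta)^2]+\E_u[\ell''(\beta)]=\sigma_\gamma^2\,\frac{\Delta q(u)}{q(u)},
\]
where $\Delta$ is the Laplacian. Thus the expected curvature of the log-likelihood is at least the variance of the score for every $u$ if and only if $\Delta q\le0$. Without such a condition coverage can be arbitrarily low, as one sees by taking $q=\phi_s$ with $s$ fixed and letting $\|u\|\to\infty$.

We use an integrated form of the condition, which needs no smoothness. A measurable function $q:\R^m\to(0,\infty]$ is called \emph{superharmonic} if
\begin{equation}\label{super}
\E\,q(u+\sigma g)\le q(u)\qquad\text{for all }u\in\R^m\text{ and }\sigma>0 .
\end{equation}
It is called \emph{homogeneous of order $d$} if $q(cu)=|c|^{-d}q(u)$ for all $c\ne0$.

\subsection{An arbitrary prior with a free Gaussian component}

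\subsubsection{The completed hierarchical model}
Let $(\tilde\alpha,\tilde\epsilon)$ be drawn from any working model for the pleiotropic effects and the errors, with its hyperparameters integrated out. The working model may be sparse, nonparametric or dependent across variants. It may use $Z$, but not $x$. Let $w$ be the unit vector in the direction of $T(Z\tilde\alpha+\tilde\epsilon)$, conditional on this vector being nonzero. The \emph{completed model} is
\begin{equation}\label{completed}
y\mid x,\beta,\lambda,s,w\sim N(\beta x+\lambda w,\ sI_m),\qquad\text{with flat priors on }\beta\in\R,\ \lambda\in\R,\ s>0 .
\end{equation}
The parameter $\lambda$ frees the scale of the working model. The term $sI_m$ corresponds to adding an independent $N(\mu_\alpha\one,sI_J)$ vector to the pleiotropic effects, with the location $\mu_\alpha$ removed by $T$. The marginal density of $u$ is
\begin{equation}\label{qdef}
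q(u)=\int_\R\int_0^\infty \E\,\phi_s(u-\lambda w)\,ds\,d\lambda=C_m\,\E\,\|P_w^\perp u\|^{-(m-3)} ,
\end{equation}
where $C_m$ depends only on $m$.

\begin{lemma}\label{lem-complete}
Let $m\ge5$. For every law of $w$, the function (\ref{qdef}) is superharmonic, homogeneous of order $m-3$, and finite almost everywhere. If $q(u)<\infty$, the posterior (\ref{post}) is proper $\P_u$-almost surely.
\end{lemma}

In particular, the posterior is proper almost surely whenever the sampling noise gives $u$ a density.

\subsubsection{Theoretical guarantees}
Let $[\hat b_-,\hat b_+]$ be the equal-tailed credible interval with posterior probability $1-\delta$. For $z\ge0$ define
\begin{equation}\label{omega}
\omega(z)=1+\frac{2\Phi(z)-1}{\phi(z)}\Big(z+\frac{\Phi(-z)}{\phi(z)}\Big).
\end{equation}
The last factor has derivative $z\Phi(-z)/\phi(z)\ge0$, so $\omega$ increases strictly from $1$ to $\infty$. For $\delta\in(0,1)$, let $z_\delta$ solve $\omega(z_\delta)=2/\delta-1$.

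\begin{theorem}\label{thm-cov}
Suppose that (\ref{canon}) holds and that $q$ is superharmonic. For every $u$ such that the posterior is proper $\P_u$-almost surely,
\[
\P_u(\beta<\hat b_-)\le\Phi(-z_\delta)\qquad\text{and}\qquad\P_u(\beta>\hat b_+)\le\Phi(-z_\delta).
\]
Moreover, $2\Phi(-z_\delta)=\delta\{1+O(\log^{-2}(1/\delta))\}$ as $\delta\to0$.
\end{theorem}

The bound depends only on $\delta$. Since $\omega(1.63)<19$, $\omega(1.95)<39$ and $\omega(2.57)<199$, it gives the following guarantees.
\begin{center}
\begin{tabular}{lccc}
\hline
Posterior probability & $90\%$ & $95\%$ & $99\%$\\
Frequentist coverage at least & $89.68\%$ & $94.88\%$ & $98.98\%$\\
\hline
\end{tabular}
\end{center}
Coverage of at least $95\%$ is obtained by reporting the $95.1\%$ credible interval. The bound is close to the best possible. For $q(u)=\|u\|^{-(m-2)}$, the posterior is a Student distribution with $m-3$ degrees of freedom, while the corresponding pivot has $m-1$. The coverage therefore tends to $1-\delta$ as $m\to\infty$.

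To see what the theorem controls, note that each fixed $w$ in (\ref{completed}) yields a valid Student interval. The posterior combines a continuum of these regressions, using weights computed from the same data. Theorem \ref{thm-cov} shows that this selection effect costs at most $0.12$ percentage points at the $95\%$ level, however many pleiotropy patterns are compared. The posterior need not be unimodal or approximately normal.

The next result shows that the coverage is not obtained by making the posterior wide. Let $\hat\beta$ be the posterior mean.

\begin{theorem}\label{thm-mse}
Under the conditions of Theorem \ref{thm-cov}, suppose also that $q$ is homogeneous of order $d\ge4$. Then
\[
\E_u(\hat\beta-\beta)^2\le\frac{\|u\|^2}{\sigma_\gamma^2(d-2)^2}
\qquad\text{and}\qquad
\E_u\,\Var_\pi(b\mid x,y)\le\frac{\|u\|^2}{\sigma_\gamma^2(d-3)^2}.
\]
In particular, for every completed model with $m=J-1\ge7$,
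\[
\E_u(\hat\beta-\beta)^2\le\frac{(J-1)(J-3)}{(J-6)^2}\ \E_u(\hat\beta^{(E)}-\beta)^2 .
\]
\end{theorem}

For $J=83$, the number of variants in the HDL study of \citet{Li}, the factor is below $1.11$. Hence even the worst choice of working model loses little against Egger regression. We now show that a good choice can gain an unbounded factor and can remove the need for InSIDE.

\subsection{A spike-and-slab prior without InSIDE}

In this subsection $Z$ has full column rank, $J$, $\gamma$ and $\alpha$ are fixed, and $n\to\infty$. Assumption \ref{ass-inside} is not used. Let $\Gamma=\beta\gamma+\alpha$, and set $x=H\hat\gamma$ and $y=H\hat\Gamma$ for estimates $\hat\gamma$ and $\hat\Gamma$. We assume that, for every $c\in\R$,
\begin{equation}\label{clt}
\sqrt n\,\{(\hat\Gamma-c\hat\gamma)-(\Gamma-c\gamma)\}\ \text{converges to a nondegenerate centered normal law.}
\end{equation}
This holds for least squares estimates under the usual conditions. It also allows $\hat\gamma=\gamma$.

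The working model draws a set $S$ of valid instruments, giving positive probability to exactly the sets with $4\le|S|\le J-1$. It sets $\tilde\alpha_S=0$, draws the remaining coordinates from a nondegenerate normal law, and takes $w=H\tilde\alpha/\|H\tilde\alpha\|$. A slab whose unknown mean has a normal hyperprior is of this form. The completed model is close to the mixture prior of \citet{Li}. The main difference is that the spike now has its own free location and variance.

\begin{assumption}\label{ass-plur}
The $\gamma_j$ are distinct, and $S_0=\{j:\alpha_j=0\}$ satisfies $5\le|S_0|\le J-1$. Every line in the plane other than the horizontal axis contains fewer than $|S_0|$ of the points $(\gamma_j,\alpha_j)$.
\end{assumption}

This is the plurality rule of \citet{TSHT}, strengthened to include lines with an intercept. The condition on lines holds whenever $|S_0|>(J+1)/2$. If the nonzero $\alpha_j$ are drawn from any joint density, which may depend on $\gamma$, it holds almost surely with only five valid instruments.

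For a set $S$, let $\hat\beta_S$ and $\RSS_S$ be the slope and the residual sum of squares when $\hat\Gamma_S$ is regressed on $\hat\gamma_S$ and an intercept. Let $K_S$ be the centered sum of squares of $\hat\gamma_S$.

\begin{theorem}\label{thm-plur}
Under (\ref{clt}) and Assumption \ref{ass-plur}, the total variation distance between the posterior of the completed spike-and-slab model and the Student density
\begin{equation}\label{oracle}
\pi_0(b)\propto\big\{\RSS_{S_0}+K_{S_0}(b-\hat\beta_{S_0})^2\big\}^{-(|S_0|-3)/2}
\end{equation}
tends to zero in probability. The endpoints of the credible interval are within $O_P(n^{-1/2})$ of $\beta$. If the limiting covariance of $\sqrt n(\hat\Gamma-\beta\hat\gamma)_{S_0}$ is a multiple of the identity, the limiting coverage is at least $1-\delta$.
\end{theorem}

The last condition holds for standardized uncorrelated instruments with homoscedastic errors. Averaging over candidate sets of valid instruments is already known to be consistent under plurality \citep{Burgess18}. What is new here is that the same posterior also satisfies Theorems \ref{thm-cov} and \ref{thm-mse} when no instrument is valid. The analyst therefore need not decide between Assumptions \ref{ass-inside} and \ref{ass-plur}.

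\section{Implementation with estimated instrument strengths}\label{sec-est}

We now suppose that only $(Z,D,Y)$ is observed and that the pairs $(v_i,\epsilon_i)$ are i.i.d.\ centered nondegenerate normal, independent of $\alpha$. Define
\[
h=\frac{\Var(v_i)}{\sigma_\gamma^2},\qquad r=\beta+\frac{\mathrm{Cov}(v_i,\epsilon_i)}{\Var(v_i)},\qquad\Lambda=(I_m+hTT^T)^{-1},
\]
and set
\begin{equation}\label{weak}
x=\Lambda^{1/2}TD,\qquad y=\Lambda^{-1/2}\{TY-r(I_m-\Lambda)TD\}.
\end{equation}
Taking $h=0$ would give the usual plug-in of the first-stage fit.

\begin{corollary}\label{cor-weak}
Let Assumption \ref{ass-inside} hold.
\begin{itemize}
\item[(a)] The pair (\ref{weak}) satisfies (\ref{canon}) exactly. Hence Theorems \ref{thm-cov} and \ref{thm-mse} apply to it, however weak the instruments are.
\item[(b)] Let $\mathcal C$ be a $1-\delta'$ confidence set for $(h,r)$. For any completed model with $m\ge5$, the union over $\mathcal C$ of the credible intervals covers $\beta$ with probability at least $1-2\Phi(-z_\delta)-\delta'$.
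\end{itemize}
\end{corollary}

Part (b) is the device of \citet{BB}. Exact sets $\mathcal C$ are available without any knowledge of $\alpha$ when $k=n-\mathrm{rank}(Z)\ge2$. The ratio $(h\|x\|^2/m)/(\|P_Z^\perp D\|^2/k)$ has the $F_{m,k}$ law, and regressing $P_Z^\perp Y$ on $P_Z^\perp D$ gives a Student interval for $r$ with $k-1$ degrees of freedom. If $J$, $h$ and $r$ are fixed and $Z^TZ/n$ has a positive definite limit, the correction in (\ref{weak}) is $O_P(1/n)$, so it does not affect Theorem \ref{thm-plur}.

When strengths are estimated in an independent study, the coverage bound can be transferred to non-Gaussian strengths. Let $\tilde\gamma\in\R^J$ be such an estimate. Generate $J$ independent standard normal variables and arrange them into a vector $g$ with the same ranks as $\tilde\gamma$, breaking ties at random. For each $b$, compute the credible interval of a completed model with $x=TZg$ and $y=T(Y-bD)$. Retain $b$ if this interval contains zero.

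\begin{corollary}\label{cor-rank}
Let $m\ge5$. Suppose only that $\tilde\gamma$ is exchangeable and independent of $Z\alpha+\epsilon$, and that the latter has a density. Then $\beta$ is retained with probability at least $1-2\Phi(-z_\delta)$.
\end{corollary}

\section{Discussion}

We have shown that a hierarchical model for pleiotropy need not be correct in order to give reliable inference. After completion, any such model gives nearly nominal coverage and is nearly as precise as Egger regression or better, for every vector of pleiotropic effects. The spike-and-slab version remains valid in large samples when InSIDE is replaced by a plurality rule.

The results have several limitations. The finite-sample guarantees average over Gaussian instrument strengths, so they are not conditional on $\gamma$. Corollary \ref{cor-rank} relaxes normality for coverage only. Theorem \ref{thm-mse} compares with unweighted Egger regression, and under weak instruments it applies at the true $(h,r)$. Theorem \ref{thm-plur} is pointwise in $\alpha$. All results concern the exact posterior, and they do not cover plug-in estimates of the hyperparameters or variational approximations. We do not know whether $94.88\%$ can be replaced by exactly $95\%$.

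The inequality behind Theorem \ref{thm-cov} may be useful elsewhere. Let $N_1,\dots,N_k$ be jointly normal with standard marginals and arbitrary unknown correlations, let $c_i>0$ be fixed weights, and put
\[
\tilde p=\frac{\sum_i c_i\Phi(-N_i)/\phi(N_i)}{\sum_i c_i/\phi(N_i)} .
\]
The identity $\Phi(z)/\phi(z)=\int_0^\infty e^{tz-t^2/2}dt$ shows that $\sum_ic_i\Phi(N_i)/\phi(N_i)$ satisfies (\ref{exc}) below with equality. Lemma \ref{lem-odds} then gives $\P(\tilde p<\delta/2)\le\Phi(-z_\delta)$. This bound holds at every fixed level, whereas the guarantee for the related Cauchy combination test \citep{LiuXie} is a tail approximation.

\appendix
\section*{Appendix}

\section{Proofs of the results}

Rescaling $x$ and $\beta$, we take $\sigma_\gamma=1$ in Sections \ref{ap1}--\ref{ap4}.

\subsection{Proof of Lemma \ref{lem-complete}}\label{ap1}
\begin{proof}
The integral $\int_0^\infty\phi_s(u)ds$ is a constant multiple of $\|u\|^{-(m-2)}$. Integrating next over $\lambda$ gives the closed form in (\ref{qdef}), and hence homogeneity. Convolving $q$ with $\phi_{\sigma^2}$ replaces the range $s>0$ by $s>\sigma^2$, which proves (\ref{super}).

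For every $c\in\R^m$, the vector $P_w^\perp(g+c)$ has a density bounded by one on a space of dimension $m-1>m-3$. Thus $\E\,q(g+c)\le C$ for a constant $C$ depending only on $m$. In particular, $q$ is finite almost everywhere. By (\ref{super}) and homogeneity,
\[
\E_u\,q(u+tx)\le\min\{q(u),\ C|t|^{-(m-3)}\}.
\]
This is integrable in $t$ when $q(u)<\infty$ and $m\ge5$.
\end{proof}

\subsection{Two lemmas on Gaussian space}\label{ap2}

In this subsection $x\sim N(0,I_m)$. The Ornstein--Uhlenbeck semigroup and its generator are
\[
\mathcal P_\tau f(x)=\E_g\,f\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,g\big),\qquad Lf=\Delta f-x^T\nabla f .
\]
Gaussian integration by parts reads $\E[f_1Lf_2]=-\E[\nabla f_1^T\nabla f_2]$. We call a measurable function $M:\R^m\to(0,\infty]$ \emph{excessive} if it is finite almost everywhere and
\begin{equation}\label{exc}
\mathcal P_\tau M\le e^\tau M\qquad\text{for all }\tau>0 .
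\end{equation}

\begin{lemma}\label{lem-smooth}
If $M$ is excessive, then $\log M$ is the limit in probability of bounded real-analytic functions $f$, with bounded derivatives, that satisfy
\begin{equation}\label{key}
Lf+\|\nabla f\|^2\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $K>0$, the function $M_K=\min(M,K)+1/K$ satisfies
\[
\mathcal P_\tau M_K\le\min(e^\tau M,K)+1/K\le e^\tau M_K .
\]
By the semigroup property, $\tilde M=\mathcal P_\eta M_K$ is excessive for every $\eta>0$. As a Gaussian smoothing of a bounded function, it is real-analytic with bounded derivatives. Also $\tilde M\ge1/K$. Differentiating (\ref{exc}) at $\tau=0$ gives $L\tilde M\le\tilde M$, which is (\ref{key}) for $f=\log\tilde M$. Finally, $\tilde M\to M_K$ in $L^2$ as $\eta\to0$, and $M_K\to M$ as $K\to\infty$.
\end{proof}

We will use the Gaussian isoperimetric inequality \citep{Borell,ST}. It states that a set of standard Gaussian measure $\Phi(z)$ has Gaussian perimeter at least $\phi(z)$.

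\begin{lemma}\label{lem-odds}
If $M$ is excessive, then $\P\{M(x)>\omega(z)M(-x)\}\le\Phi(-z)$ for every $z>0$.
\end{lemma}

\begin{proof}
The event is defined by a strict inequality, so by Lemma \ref{lem-smooth} we may assume that $f=\log M$ has the properties listed there. Put $\rho(x)=f(x)-f(-x)$ and $R=\log\omega(z)>0$. Let $p=\P(\rho>R)$, and assume $p>0$, as otherwise there is nothing to prove. Since $\rho$ is continuous and odd, $p<1/2$. Write $p=\Phi(-a)$ with $a>0$. We will show that
\begin{equation}\label{goal}
e^R\le\omega(a).
\end{equation}
As $\omega$ is strictly increasing, this gives $a\ge z$ and proves the lemma.

\emph{Step 1: integrals over level sets.} The function $\rho$ is analytic and nonconstant, so $\nabla\rho\ne0$ almost everywhere. Hence $F(t)=\P(\rho\le t)$ is absolutely continuous. For an integrable function $\psi$, let $[\psi](t)$ be the Lebesgue density of the signed measure $A\mapsto\E[\psi\,1\{\rho\in A\}]$. Relations between such densities are understood to hold for almost every $t$. We have $[1]=F'$ and, by the Cauchy--Schwarz inequality, $[\psi_1\psi_2]^2\le[\psi_1^2][\psi_2^2]$.

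Define the bounded, absolutely continuous function
\[
U(t)=\E[Lf\cdot1\{\rho\le t\}],
\]
so that $U'=[Lf]$. For continuous $\theta$ with compact support, Fubini's theorem and integration by parts give
\[
\int\theta(t)U(t)\,dt=\E\Big[Lf\int_\rho^\infty\theta(t)\,dt\Big]=\E[\theta(\rho)\,\nabla f^T\nabla\rho].
\]
Thus $U=[\nabla f^T\nabla\rho]$. Now $\nabla\rho(x)=(\nabla f)(x)+(\nabla f)(-x)$. The map $x\mapsto-x$ preserves the law of $x$, preserves $\nabla\rho$, and changes the sign of $\rho$. Therefore
\begin{equation}\label{Wdef}
W(t):=[\|\nabla\rho\|^2](t)=U(t)+U(-t).
\end{equation}

\emph{Step 2: two differential inequalities.} On $[-R,R]$ let $\zeta(t)=\Phi^{-1}(F(t))$. This function is absolutely continuous and nondecreasing, with $\zeta(\pm R)=\pm a$ and $F'=\phi(\zeta)\zeta'$. By the coarea formula, $[\|\nabla\rho\|](t)$ is the Gaussian perimeter of $\{\rho\le t\}$. The isoperimetric and Cauchy--Schwarz inequalities give
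\[
\phi(\zeta)^2\le[\|\nabla\rho\|]^2\le F'W .
\]
Hence $W>0$ almost everywhere on $[-R,R]$, and
\begin{equation}\label{iso}
\frac1W\le\frac{\zeta'}{\phi(\zeta)} .
\end{equation}
In particular, $1/W$ is integrable there. Next, (\ref{key}) gives $U'+[\|\nabla f\|^2]\le F'$, while $U^2\le[\|\nabla f\|^2]\,W$. Therefore
\begin{equation}\label{ricc}
U'+\frac{U^2}{W}\le F' .
\end{equation}

\emph{Step 3: linearization.} Define
\[
Q(t)=\exp\int_{-R}^t\frac UW,\qquad G(t)=p+\int_{-R}^tQF' .
\]
By (\ref{Wdef}), the values of $U/W$ at $t$ and $-t$ add up to one. Hence $Q(-R)=1$ and $Q(R)=e^R$. By (\ref{ricc}), $(UQ)'\le QF'$. Also $U(-R)\le F(-R)=p$, because $Lf\le1$. It follows that $UQ\le G$ on $[-R,R]$. Since $G>0$, (\ref{iso}) yields
\begin{equation}\label{system}
Q'=\frac{UQ}{W}\le\frac{G\,\zeta'}{\phi(\zeta)} .
\end{equation}

\emph{Step 4: comparison.} For $\xi\in[-a,a]$ let
\[
Q_0(\xi)=\frac{\phi(a)+c\,\{\Phi(\xi)-p\}}{\phi(\xi)},\qquad c=a+\frac{p}{\phi(a)} .
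\]
Then $Q_0(-a)=1$, $Q_0(a)=\omega(a)$ and $Q_0'=c+\xi Q_0$. The last identity shows that $(\phi Q_0')'=\phi Q_0$ and $(\phi Q_0')(-a)=p$. Consequently $\bar Q=Q_0\circ\zeta$ satisfies
\[
\bar Q'(t)=\Big(p+\int_{-R}^t\bar QF'\Big)\frac{\zeta'(t)}{\phi(\zeta(t))},\qquad\bar Q(-R)=1 .
\]
Subtracting this from (\ref{system}) and integrating gives
\[
(Q-\bar Q)_+(t)\le\frac{2a}{\phi(a)}\int_{-R}^t(Q-\bar Q)_+\,F' .
\]
Gronwall's inequality implies $Q\le\bar Q$. At $t=R$ this is (\ref{goal}).
\end{proof}

\subsection{Proof of Theorem \ref{thm-cov}}\label{ap3}
\begin{proof}
Fix $u$ and put $t=\beta-b$, so that $y-bx=u+tx$. Let
\[
M_+(x)=\int_0^\infty q(u+tx)\,dt .
\]
The posterior odds of $\{b<\beta\}$ against $\{b>\beta\}$ are $M_+(x)/M_+(-x)$. By Tonelli's theorem and (\ref{super}),
\begin{align*}
\mathcal P_\tau M_+(x)&=\int_0^\infty\E_g\,q\big(u+te^{-\tau}x+t\sqrt{1-e^{-2\tau}}\,g\big)\,dt\\
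&\le\int_0^\infty q(u+te^{-\tau}x)\,dt=e^\tau M_+(x).
\end{align*}
Since the posterior is almost surely proper, $M_+$ is excessive. The posterior density is positive, so $\beta>\hat b_+$ if and only if the odds exceed $2/\delta-1=\omega(z_\delta)$. Lemma \ref{lem-odds} bounds the probability of this event. Replacing $x$ by $-x$ gives the same bound for $\beta<\hat b_-$.

For the last claim, write $z=z_\delta$, $p=\Phi(-z)$ and $\kappa=(p/\phi(z))(z+p/\phi(z))$. The equation defining $z_\delta$ becomes $2p/\delta=2p+(1-2p)\kappa$. The expansion $p/\phi(z)=z^{-1}-z^{-3}+O(z^{-5})$ gives $\kappa=1+O(z^{-4})$. Hence $2p/\delta=1+O(z^{-4})$, and $z^2\sim2\log(1/\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-mse}}\label{ap4}
\begin{proof}
Homogeneity and propriety imply $u\ne0$. The function
\[
M(x)=\int_\R q(u+tx)\,dt=M_+(x)+M_+(-x)
\]
is excessive. Let $f=\log M$, and let $\langle\cdot\rangle$ denote the posterior average of functions of $t=\beta-b$.

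For $\eta\in\R$, substitute $t=t'/(1-\eta t')$ in the integral defining $M(x+\eta u)$. Then $u+t(x+\eta u)=(u+t'x)/(1-\eta t')$ and $dt=(1-\eta t')^{-2}dt'$. By homogeneity,
\[
M(x+\eta u)=\int_\R|1-\eta t|^{d-2}q(u+tx)\,dt=M(x)\,\big\langle|1-\eta t|^{d-2}\big\rangle .
\]
For almost every $x$, both $M(x)$ and $M(x+u)$ are finite, so $\langle|t|^{d-2}\rangle<\infty$. As $d\ge4$, the function $f$ is then twice continuously differentiable along the whole line $x+\R u$. Its derivatives in the direction $u$ are
\begin{equation}\label{derivs}
\partial_uf=-(d-2)\langle t\rangle,\qquad
\partial_u^2f=(d-2)(d-3)\Var_\pi(b\mid x,y)-(d-2)\langle t\rangle^2 .
\end{equation}

We claim that
\begin{equation}\label{energy}
\E(\partial_uf)^2\le\|u\|^2 .
\end{equation}
Let $f_k\to f$ be the approximations from Lemma \ref{lem-smooth}, taken along a subsequence that converges almost everywhere. Since $\E Lf_k=0$, (\ref{key}) gives $\E\|\nabla f_k\|^2\le1$. Integrating $\nabla f_k$ along the segment from $x$ to $x+\eta u$ and bounding the ratio of Gaussian densities, we obtain, for $\eta,N>0$,
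\[
\E\Big[\Big(\frac{f_k(x+\eta u)-f_k(x)}{\eta}\Big)^2\,1\{\|x\|\le N\}\Big]\le\|u\|^2\exp\big(\eta\|u\|N+\eta^2\|u\|^2/2\big).
\]
Fatou's lemma, applied as $k\to\infty$, then $\eta\to0$, then $N\to\infty$, proves (\ref{energy}). Since $\langle t\rangle=\beta-\hat\beta$, the first bound of the theorem follows from (\ref{derivs}).

By (\ref{derivs}), $\partial_u^2f$ is bounded below by an integrable function. Together with (\ref{energy}), this justifies integration by parts along almost every line parallel to $u$, and gives
\[
\E\,\partial_u^2f=\E[(u^Tx)\,\partial_uf]\le\|u\|^2 .
\]
Using (\ref{derivs}) again,
\[
\E\,\Var_\pi(b\mid x,y)\le\frac{(d-1)\|u\|^2}{(d-2)^2(d-3)}\le\frac{\|u\|^2}{(d-3)^2}.
\]
The final claim follows from (\ref{egger}) with $m=J-1$ and $d=J-4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-plur}}
\begin{proof}
For a set $S$ in the support of the prior, let $V_S=\{Ha:a_S=0\}$. This subspace has dimension $k=J-|S|$. Let $r_S(u)$ be the distance from $u$ to $V_S$. For $a\in\R^J$, $r_S(Ha)^2$ is the centered sum of squares of $a_S$. Hence
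\begin{equation}\label{dist}
r_S(y-bx)^2=\RSS_S+K_S(b-\hat\beta_S)^2 .
\end{equation}
Given $S$, the vector $w$ has a positive continuous density on the unit sphere of $V_S$. Polar coordinates in (\ref{qdef}) give
\[
q=\sum_Sq_S,\qquad q_S(u)=\int_{V_S}\frac{\psi_S(a)}{\|u-a\|^{m-2}}\,da,
\]
where $\psi_S$ is positive and continuous on $V_S\setminus\{0\}$ and homogeneous of order $k-1$. We first show that
\begin{align}
q_S(u)&\le C\,\|u\|^{-(k-1)}\,r_S(u)^{-(|S|-3)},\label{qbound}\\
r_S(u)^{|S|-3}q_S(u)&\to C_S\,\psi_S(u_0)>0\quad\text{as }u\to u_0\in V_S\setminus\{0\},\ u\notin V_S.\label{qlimit}
\end{align}
Since $m-2-k=|S|-3\ge1$, scaling gives
\[
\int_{V_S}\|u-a\|^{-(m-2)}\,da=C_S\,r_S(u)^{-(|S|-3)}
\]
with $0<C_S<\infty$. Both sides of (\ref{qbound}) have the same order of homogeneity, so we may take $\|u\|=1$. The region $\|a\|\le1/2$ contributes a bounded amount to $q_S(u)$, and $\psi_S$ is bounded outside it. As $r_S(u)\le1$, this proves (\ref{qbound}). For (\ref{qlimit}), the region $\|a\|\le\|u_0\|/2$ again contributes $O(1)$. On its complement, center $a$ at the projection of $u$ onto $V_S$, rescale by $r_S(u)$, and apply dominated convergence.

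We now compare the posterior masses of the sets $S$. Condition (\ref{clt}) implies that $\hat\gamma$ and $\hat\Gamma$ are $\sqrt n$-consistent. The $\gamma_j$ are distinct and the $J$ points are not all collinear. Hence each $K_S$ has a positive limit, and there is $c>0$ such that, with probability tending to one, $\|y-bx\|\ge c(1+|b|)$ for all $b$. By (\ref{dist}) and (\ref{qbound}),
\[
\int q_S(y-bx)\,db=
\begin{cases}
O_P\big(\RSS_S^{-(|S|-4)/2}\big),&|S|\ge5,\\
O_P\big(1+|\log\RSS_S|\big),&|S|=4 .
\end{cases}
\]
If the points indexed by $S$ are not collinear, $\RSS_S$ has a positive limit. If they are collinear, apply (\ref{clt}) with the slope of the line through the points $(\gamma_j,\Gamma_j)$, $j\in S$. It shows that $n\RSS_S$ converges in law to an almost surely positive variable. Every collinear set $S\ne S_0$ is smaller than $S_0$ by Assumption \ref{ass-plur}. Therefore
\[
\sum_{S\ne S_0}\int q_S(y-bx)\,db=o_P\big(n^{(|S_0|-4)/2}\big).
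\]

For $S_0$ we have $\hat\beta_{S_0}-\beta=O_P(n^{-1/2})$. Uniformly over $|b-\beta|\le Nn^{-1/2}$, for fixed $N$, the vector $y-bx$ converges in probability to $H\alpha\in V_{S_0}\setminus\{0\}$. By (\ref{qlimit}), the ratio of $q_{S_0}(y-bx)$ to the right side of (\ref{oracle}) converges uniformly on this range to a positive constant. By (\ref{qbound}), the ratio is $O_P(1)$ uniformly over all $b$. The right side of (\ref{oracle}) has integral of exact order $n^{(|S_0|-4)/2}$, and for large $N$ an arbitrarily small fraction of it lies outside the range. This proves convergence in total variation, and hence the claim about the endpoints.

Under the last condition of the theorem, $(\hat\beta_{S_0}-\beta)\sqrt{K_{S_0}/\RSS_{S_0}}$ converges in law to $\xi/\chi_{|S_0|-2}$, where $\xi$ is standard normal and independent of the chi variable. Under $\pi_0$, the variable $(b-\hat\beta_{S_0})\sqrt{K_{S_0}/\RSS_{S_0}}$ has the law of $\xi/\chi_{|S_0|-4}$. The latter is stochastically larger in absolute value, which gives the coverage claim.
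\end{proof}

\subsection{Proof of Corollaries \ref{cor-weak} and \ref{cor-rank}}
\begin{proof}
For Corollary \ref{cor-weak}, write $\beta v+\epsilon=rv+e$, where $e$ is independent of $v$. The vector $TD=TZ\gamma+Tv$ is centered normal with covariance $\sigma_\gamma^2\Lambda^{-1}$, so $x\sim N(0,\sigma_\gamma^2I_m)$. The vector $e'=TZ\gamma-\Lambda TD$ is uncorrelated with $TD$ and jointly normal with it, hence independent of it. Substituting $TZ\gamma=\Lambda TD+e'$ and $Tv=(I_m-\Lambda)TD-e'$ into (\ref{model}) gives
\[
y=\beta x+\Lambda^{-1/2}\{(\beta-r)e'+TZ\alpha+Te\}.
\]
The last term is independent of $x$ and has a density. This proves (a). For (b), the union contains the interval computed at the true $(h,r)$ whenever $(h,r)\in\mathcal C$.

For Corollary \ref{cor-rank}, exchangeability makes the ranks of $\tilde\gamma$ a uniform random permutation. Hence $g\sim N(0,I_J)$, independently of $Z\alpha+\epsilon$. At $b=\beta$ we have $y=T(Z\alpha+\epsilon)$, so (\ref{canon}) holds with slope zero. Lemma \ref{lem-complete} and Theorem \ref{thm-cov} now apply.
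\end{proof}

\section{Implementation details}

For computation, $w$ need not be normalized. If $\E\|w\|^{-1}<\infty$, the double integral in (\ref{qdef}) equals $C_m\E[\|w\|^{-1}\|P_w^\perp u\|^{-(m-3)}]$. This is a completed model with a reweighted law of directions, so Theorems \ref{thm-cov} and \ref{thm-mse} still apply. A Gibbs sampler for (\ref{completed}) alternates two steps.

\textbf{Regression step}: Regress $y$ on $X=(x,w)$, obtaining coefficients $\hat\theta$ and residual sum of squares $\RSS$. Draw $s^{-1}$ from the Gamma law with shape $(m-4)/2$ and rate $\RSS/2$. Then draw $(\beta,\lambda)$ from $N(\hat\theta,s(X^TX)^{-1})$.

\textbf{Prior step}: Update $w$ and the latent variables of the working model under the Gaussian likelihood $y-\beta x\sim N(\lambda w,sI_m)$.

We make no claim about the mixing time of this chain.

\end{document}
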